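\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lo}{{\underline{\theta}}}
\newcommand{\hi}{{\bar{\theta}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\feas}{\mathcal{IR}\cap\mathcal{IC}}

\title[Welfare-Maximizing Menus without the Envelope Theorem]{Welfare-Maximizing Insurance Menus under Dual Utility:\\ A Proof without the Envelope Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

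\begin{abstract}
We give a short proof of the theorem of Andraos and Ghossoub on welfare-maximizing menus in a monopoly insurance market with hidden types and Yaari Dual Utilities. The assumptions are implied by theirs: the value of each loss layer is non-decreasing and uniformly Lipschitz in the type, the insurer is weakly less risk averse than the agent, and the type distribution and welfare weights have continuous densities with ordered hazard rates. The theorem covers two regimes. (i) If the weight on the agent is at most one half, the layered menu given by the sign of the virtual value is optimal, provided that it is monotone in the type and acceptable to the insurer. (ii) For larger weights, full coverage at the break-even premium is optimal, provided that the lowest type accepts it. The upper bound in (i) follows from one incentive constraint per type and a change of variables, and the bound in (ii) is a comparison of total surplus. Neither the envelope theorem nor a description of the incentive compatible menus is needed.
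\end{abstract}

\maketitle

\section{Introduction}

An insurer usually knows less than its customers do about their exposure to loss and their tolerance for risk. It must therefore offer a menu and let each customer choose. This limits the allocations of risk that can be reached, and a menu can only be called efficient relative to the other menus that respect self-selection and voluntary participation.

\citet{RS} and \citet{St} study this problem with two risk types, under competition and monopoly respectively, and \citet{CS} treat a monopolist who faces a general distribution of types. These papers assume expected utility. \citet{GMSZ} use instead the Dual Utility of \citet{Ya}. With a hidden loss distribution, and under a regularity condition, they find that profit is maximized by layered contracts. \citet{GLS} obtain layered contracts when the risk attitude is hidden, and they also consider weighted welfare. \citet{AG} let the type determine both the loss distribution and the risk attitude. Their main result, Theorem 4.19, describes a welfare-maximizing menu in terms of the weight $\alpha$ placed on the agent. Under monotonicity and participation conditions, this menu is layered for $\alpha\le\frac12$, and it pools all types at full coverage for $\alpha>\frac12$.

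The last three papers follow the method of \citet{My}, which starts from an envelope formula for the premia of an \emph{arbitrary} incentive compatible menu. The same formula appears in the recent study of implementability by \citet{AGb}. In \citet{AG}, it is derived from the envelope theorem of \citet{MS}, substituted into the objective, and integrated by parts. Participation is then reduced to the lowest type, and that type's premium is optimized. The proof of Theorem 4.19 draws in this way on six preliminary results.

In this paper, we prove the whole theorem without determining the premia of any competing menu. Let $\bar Q$ and $\bar Q_\eta$ be the survival functions of the type distribution and of the welfare weights, and let $w=(1-\alpha)\bar Q-\alpha\bar Q_\eta$. For small $h>0$, we use only the constraint that
\[
\text{type $\theta+h\,w(\theta)$ does not prefer the contract of type $\theta$.}
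\]
When $\alpha\le\frac12$, the map $\theta\mapsto\theta+hw(\theta)$ sends the type space into itself. Since information rents are nonnegative, a change of variables then bounds welfare by virtual surplus. The rents of the competing menu are never differentiated, and we do not even need to know that they are continuous. For $\alpha>\frac12$, we bound welfare directly by total surplus. This also supplies a comparison that the original argument leaves out (Remark \ref{re:comparison}).

Several of the ideas involved are due to others. Pointwise maximization of virtual surplus, and the check that a monotone menu is incentive compatible, go back to \citet{My}; see \citet[Proposition 1]{GMSZ} for the insurance version of the latter. \citet{CDW} obtain virtual values, for finitely many types, from nonnegative combinations of incentive constraints. The closest technique is that of \citet{BBC}, who keep one constraint per type, along a path, to bound the revenue from a single good under approximate incentive compatibility. \citet{Si} relates the envelope formula to the effect of a common shift of reports on the integrated payoff. Our contribution is to shift types along $w$, an inner variation in the language of the calculus of variations, so that the incentive and participation constraints of the agent are dealt with in one step.

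Section \ref{sec:market} describes the market, and Section \ref{sec:eff} states the welfare problem. Section \ref{sec:DU} turns to Dual Utilities and states the theorem, and Section \ref{sec:concl} offers closing remarks. The proofs are in Appendix \ref{app:proofs}. Appendix \ref{app:support}, which is not used elsewhere, shortens the proof of a partial converse due to \citet{AG}.

\section{The Insurance Market}\label{sec:market}

We use the model of \citet{AG}. An agent privately observes a type $\theta\in\Theta=[\lo,\hi]$, drawn from a probability measure $\mu$ with density $q$. Type $\theta$ faces a loss $L_\theta$ with values in $[0,\bar L]$ and distribution function $F_\theta$, where $(\theta,l)\mapsto F_\theta(l)$ is measurable. Measurability is always in the Borel sense.

\begin{definition}
A contract $(R,p)$ consists of a premium $p\ge0$ and a retention function $R$ on $[0,\bar L]$ that is non-decreasing and $1$-Lipschitz, with $R(0)=0$. A menu is a family of contracts $m=(R_\theta,p_\theta)_{\theta\in\Theta}$ for which $\theta\mapsto p_\theta$ and $(\theta,l)\mapsto R_\theta(l)$ are measurable.
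\end{definition}

Of a loss $l$, the agent bears $R(l)$ and the insurer pays $l-R(l)$. Thus $R=0$ is full coverage, and $(\mathrm{id},0)$ is no insurance. We write $r_\theta=\partial R_\theta/\partial l$ for the marginal retention and $x_\theta=1-r_\theta$ for the marginal coverage. Taking upper limits of difference quotients, we may assume that both are jointly measurable and take values in $[0,1]$. The family $\{R_\theta\}$ is \emph{submodular} if $r_\theta(l)$ can be chosen non-increasing in $\theta$.

When type $\theta$ buys $(R,p)$, the agent obtains $U_\theta(R,p)$ and the insurer obtains $V_\theta(R,p)$, with $V_\theta(\mathrm{id},0)=0$. For a menu $m$, let
\[
U^m(\theta):=U_\theta(R_\theta,p_\theta)
\quad\text{and}\quad
\Pi(m):=\int_\Theta V_\theta(R_\theta,p_\theta)\,d\mu(\theta).
\]

\section{Efficiency under Asymmetric Information}\label{sec:eff}

\subsection{Incentive Pareto Optimality}

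\begin{definition}
A menu $m$ is incentive compatible if $U^m(t)\ge U_t(R_\theta,p_\theta)$ for all $t,\theta\in\Theta$. It is individually rational if $U^m(\theta)\ge U_\theta(\mathrm{id},0)$ for all $\theta\in\Theta$, and $\Pi(m)\ge0$. Menus with both properties are called feasible, and they form the set $\feas$.
\end{definition}

\begin{definition}
A feasible menu $m^*$ is incentive efficient if every feasible $m$ with $U^m\ge U^{m^*}$ $\mu$-a.e.\ and $\Pi(m)\ge\Pi(m^*)$ satisfies $U^m=U^{m^*}$ $\mu$-a.e.\ and $\Pi(m)=\Pi(m^*)$.
\end{definition}

\subsection{Social Welfare Maximization}

Fix $\alpha\in(0,1)$ and a probability measure $\eta$ equivalent to $\mu$, with density $q_\eta$. The welfare problem is
\begin{equation}\label{eq:problem}
\sup_{m\in\feas}W(m),
\qquad
W(m):=\alpha\int_\Theta U^m\,d\eta+(1-\alpha)\,\Pi(m).
\end{equation}
The integrals are assumed to be finite for feasible menus, which is automatic under Dual Utility. The following observation of \citet[Theorem 3.6]{AG} motivates the problem.

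\begin{theorem}\label{th:suff}
Every solution of Problem \eqref{eq:problem} is incentive efficient.
\end{theorem}

\begin{proof}
See Appendix \ref{app:suff}.
\end{proof}

\section{The Case of Dual Utilities}\label{sec:DU}

\subsection{Dual Utility Framework}

A distortion is a non-decreasing map $g:[0,1]\to[0,1]$ that fixes $0$ and $1$. The associated Dual Utility assigns to a sure amount $b$, less a bounded loss $Z\ge0$, the value
\[
b-\int_0^\infty\big[1-g(\mathbb P(Z\le z))\big]\,dz.
\]
From now on, type $\theta$ has distortion $g_\theta$ and the insurer has distortion $g^{In}$. Let
\[
a_\theta(l):=1-g_\theta(F_\theta(l)),\qquad
c_\theta(l):=1-g^{In}(F_\theta(l)),\qquad
\ip{f_1}{f_2}:=\int_0^{\bar L}f_1(l)f_2(l)\,dl.
\]
Here $a_\theta(l)$ is the agent's value for covering the layer at $l$, and $c_\theta(l)$ is its cost to the insurer. Indeed, $\mathbb P(R(L_\theta)\le R(l))=F_\theta(l)$ wherever $R'(l)>0$, and likewise for $\mathrm{id}-R$. The substitutions $z=R(l)$ and $z=l-R(l)$ therefore give
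\[
U_\theta(R,p)=-p-\ip{a_\theta}{R'}
\quad\text{and}\quad
V_\theta(R,p)=p-\ip{c_\theta}{1-R'}.
\]

The \emph{rent} of type $\theta$ under a menu $m$ is $u(\theta):=\ip{a_\theta}{x_\theta}-p_\theta$. In these terms,
\begin{equation}\label{eq:UV}
U^m(\theta)=u(\theta)-\ip{a_\theta}{1}
\quad\text{and}\quad
V_\theta(R_\theta,p_\theta)=\ip{a_\theta-c_\theta}{x_\theta}-u(\theta).
\end{equation}
The agent's participation constraint reads $u\ge0$, and incentive compatibility reads
\begin{equation}\label{eq:IC}
u(t)\ \ge\ \ip{a_t}{x_\theta}-p_\theta\ =\ u(\theta)+\ip{a_t-a_\theta}{x_\theta},
\qquad\forall\,t,\theta\in\Theta.
\end{equation}

\subsection{Type Ordering under Dual Utility}

\begin{assumption}\label{ass:types}
For every $\theta$, we have $g^{In}\ge g_\theta$, so that $c_\theta\le a_\theta$. For every $l$, the map $\theta\mapsto a_\theta(l)$ is non-decreasing and $\Lambda$-Lipschitz, with $\Lambda$ independent of $l$.
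\end{assumption}

This follows from Assumptions 4.4, 4.7 and 4.8 of \citet{AG}. Besides $g^{In}\ge g_\theta$, these require $F_\theta$ and $g_\theta$ to be non-increasing and uniformly Lipschitz in $\theta$, and $g_\theta$ to be uniformly Lipschitz in its argument. We write
\[
\dot a_\theta(l):=\frac{\partial a_\theta(l)}{\partial\theta}=-\frac{\partial}{\partial\theta}\big[g_\theta(F_\theta(l))\big],
\]
which that paper expands by the chain rule. For each $l$, this derivative exists for a.e.\ $\theta$. Any jointly measurable version with values in $[0,\Lambda]$ may be used below.

Let $\bar Q(\theta):=\mu((\theta,\hi])$ and $\bar Q_\eta(\theta):=\eta((\theta,\hi])$. The next condition is Assumption 4.15 of \citet{AG}.

\begin{assumption}\label{ass:weights}
Both $q$ and $q_\eta$ are continuous, $q>0$ on $\Theta$, and $q/\bar Q\ge q_\eta/\bar Q_\eta$ on $[\lo,\hi)$.
\end{assumption}

The ratio $\rho:=\bar Q_\eta/\bar Q$ extends continuously to $\hi$, with $\rho(\hi)=q_\eta(\hi)/q(\hi)$. Since $(\log\rho)'=q/\bar Q-q_\eta/\bar Q_\eta$, the hazard rate condition says that
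\begin{equation}\label{eq:rho}
\rho\ \text{is non-decreasing, with}\ \rho(\lo)=1.
\end{equation}
In particular, $\alpha_0:=q(\hi)/(q(\hi)+q_\eta(\hi))=1/(1+\rho(\hi))$ lies in $(0,\frac12]$.

\subsection{Solution Characterization under Dual Utility}

The proof needs only one preliminary result.

\begin{lemma}\label{le:shift}
Suppose that Assumption \ref{ass:types} holds, and let $w\in C^1(\Theta)$ satisfy $w(\lo)\ge0$ and $w(\hi)=0$. Then, for every feasible menu $m$,
\[
\Delta(m):=\int_\Theta\big[w'(\theta)\,u(\theta)+w(\theta)\ip{\dot a_\theta}{x_\theta}\big]\,d\theta\ \le\ 0.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:shift}.
\end{proof}

We apply the lemma to $w:=(1-\alpha)\bar Q-\alpha\bar Q_\eta$. With this choice, the virtual value of \citet{AG} is
\[
J_\theta(l):=(1-\alpha)\big[a_\theta(l)-c_\theta(l)\big]-\frac{w(\theta)}{q(\theta)}\,\dot a_\theta(l).
\]
A measurable function $r^*:\Theta\times[0,\bar L]\to[0,1]$ \emph{follows the sign rule} at $\theta$ if
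\[
r^*_\theta(l)=0\ \text{ whenever }J_\theta(l)>0,
\qquad
r^*_\theta(l)=1\ \text{ whenever }J_\theta(l)<0.
\]
To $r^*$ we attach the family $m^*=(R^*_\theta,p^*_\theta)_{\theta\in\Theta}$ given by
\begin{equation}\label{eq:menu}
R^*_\theta(l):=\int_0^l r^*_\theta(z)\,dz,
\qquad
p^*_\theta:=\ip{a_\lo}{1}+\int_\lo^\theta\ip{\dot a_s}{r^*_s}\,ds-\ip{a_\theta}{r^*_\theta}.
\end{equation}
Finally, $K:=\int_\Theta\ip{c_\theta}{1}\,d\mu(\theta)\ge0$ is the break-even premium for full coverage.

\begin{theorem}[{\citealp[Theorem 4.19]{AG}}]\label{th:main}
Suppose that Assumptions \ref{ass:types} and \ref{ass:weights} hold.
\begin{enumerate}
\item Let $\alpha\in(0,\alpha_0)$. Suppose that $r^*$ follows the sign rule at every type and is non-increasing in $\theta$. Then $\{R^*_\theta\}$ is submodular and $p^*_\theta\ge0$ for all $\theta$. If $\Pi(m^*)\ge0$, then $m^*$ solves Problem \eqref{eq:problem}.

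\smallskip
\item Let $\alpha\in[\alpha_0,\frac12]$. Then $\rho(\theta_\alpha)=(1-\alpha)/\alpha$ for some $\theta_\alpha\in\Theta$. Given any such $\theta_\alpha$, suppose that $r^*$ follows the sign rule and is non-increasing in $\theta$ for $\theta<\theta_\alpha$, and that $r^*_\theta=0$ for $\theta\ge\theta_\alpha$. Then $\{R^*_\theta\}$ is submodular and $p^*_\theta\ge0$ for all $\theta$. If $\Pi(m^*)\ge0$, then $m^*$ solves Problem \eqref{eq:problem}.

\smallskip
\item Let $\alpha\in(\frac12,1)$, and suppose that $K\le\ip{a_\lo}{1}$. Then the menu that gives every type the contract $(0,K)$ solves Problem \eqref{eq:problem}, and it has $\Pi=0$. No other full-coverage pooling menu is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

By Theorem \ref{th:suff}, these solutions are incentive efficient. The threshold $\frac12$ enters through $w(\lo)=1-2\alpha$: the shift along $w$ keeps the lowest type inside $\Theta$ exactly when $\alpha\le\frac12$.

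\begin{remark}\label{re:comparison}
In cases (1) and (2), the original statement also assumes that $J_\theta(l)$ is non-decreasing in $\theta$ where the sign rule is imposed. This guarantees that a monotone $r^*$ exists, but it is not needed once $r^*$ is given.

In case (3), the original proof maximizes over retentions with $p_\lo$ held fixed, and only then imposes $\Pi\ge0$. As this constraint involves the retentions, menus that combine partial coverage with a smaller $p_\lo$ remain to be ruled out. Inequality \eqref{eq:pool} below does this.
\end{remark}

\subsection{Special Cases and Alternative Ordering}

The proof of case (1) is valid at $\alpha=0$, where $w=\bar Q$, and the proof of case (3) is valid at $\alpha=1$. Taking $\eta=\mu$, and keeping the other hypotheses of these cases, we obtain the menus that are best for the insurer alone and for the agent alone; compare \citet[Theorem 4.25 and Proposition 4.27]{AG}.

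Those authors also study higher types who are less risk averse, but whose larger losses dominate, so that $g_\theta(F_\theta(l))$ is still non-increasing in $\theta$. With the same Lipschitz conditions, Assumption \ref{ass:types} holds in that setting too. Theorem \ref{th:main} therefore includes their Proposition 4.30.

\section{Conclusion}\label{sec:concl}

Under the assumptions of Theorem \ref{th:main}, optimality can be verified without first describing the feasible set. For $\alpha\le\frac12$, one shift of types bounds the welfare of every feasible menu, and the layered menu attains the bound. For $\alpha>\frac12$, total surplus gives the bound, and break-even pooling attains it. Like the original result, the theorem does not identify a solution when its monotonicity or participation hypotheses fail.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Main Results}\label{app:proofs}

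\subsection{Proof of Theorem \ref{th:suff}}\label{app:suff}

Let $m^*$ be a solution, and let a feasible $m$ satisfy $U^m\ge U^{m^*}$ $\mu$-a.e.\ and $\Pi(m)\ge\Pi(m^*)$. The two terms of
\[
W(m)-W(m^*)=\alpha\int_\Theta(U^m-U^{m^*})\,d\eta+(1-\alpha)\big[\Pi(m)-\Pi(m^*)\big]\le0
\]
are nonnegative, so both vanish. Since $\eta$ and $\mu$ have the same null sets, the claim follows. \qed

\subsection{Proof of Lemma \ref{le:shift}}\label{app:shift}

Let $T(\theta):=\theta+hw(\theta)$, where $h>0$ is small enough that $T'=1+hw'>0$. Since $T(\lo)\ge\lo$ and $T(\hi)=\hi$, the increasing map $T$ sends $\Theta$ into itself. The rent $u$ is measurable, and $0\le u\le\bar L$. Using in turn $u\ge0$, the substitution $t=T(\theta)$, and \eqref{eq:IC}, we obtain
\begin{align*}
\int_\Theta u(t)\,dt
\ \ge\ \int_{T(\Theta)}u(t)\,dt
&=\int_\Theta u(T(\theta))\,T'(\theta)\,d\theta\\
&\ge\int_\Theta\big[u(\theta)+\ip{a_{T(\theta)}-a_\theta}{x_\theta}\big]\big(1+hw'(\theta)\big)\,d\theta.
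\end{align*}
Cancel $\int_\Theta u$ and divide by $h$:
\[
0\ \ge\ \int_\Theta w'(\theta)u(\theta)\,d\theta
+\int_\Theta\Big\langle\frac{a_{\theta+hw(\theta)}-a_\theta}{h},\,x_\theta\Big\rangle\big(1+hw'(\theta)\big)\,d\theta.
\]
The difference quotient is bounded by $\Lambda\max|w|$. As $h\downarrow0$, it tends to $w(\theta)\dot a_\theta(l)$, for each $l$ and a.e.\ $\theta$. By bounded convergence, the right-hand side tends to $\Delta(m)$. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

\subsubsection{The case where $\alpha\le\frac12$}

In case (2), the number $(1-\alpha)/\alpha$ lies in $[1,\rho(\hi)]$, so $\theta_\alpha$ exists by continuity. For $\theta\ge\theta_\alpha$, \eqref{eq:rho} gives $w=(1-\alpha-\alpha\rho)\bar Q\le0$. Hence $J_\theta\ge0$, and $r^*_\theta=0$ follows the sign rule. In both cases (1) and (2), therefore, $x^*:=1-r^*$ is non-decreasing in $\theta$ on all of $\Theta$, which is submodularity, and $x^*_\theta(l)$ maximizes $J_\theta(l)\,\xi$ over $\xi\in[0,1]$.

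\medskip
\noindent\emph{Feasibility.} Since $a_t-a_\theta=\int_\theta^t\dot a_s\,ds$, the rent under \eqref{eq:menu} is
\begin{equation}\label{eq:rent}
u^*(\theta)=\ip{a_\theta-a_\lo}{1}-\int_\lo^\theta\ip{\dot a_s}{r^*_s}\,ds
=\int_\lo^\theta\ip{\dot a_s}{x^*_s}\,ds\ \ge\ 0.
\end{equation}
As $\dot a\ge0$ and $x^*$ is non-decreasing, we have, for $t$ on either side of $\theta$,
\[
u^*(t)-u^*(\theta)-\ip{a_t-a_\theta}{x^*_\theta}
=\int_\theta^t\ip{\dot a_s}{x^*_s-x^*_\theta}\,ds\ \ge\ 0.
\]
This is \eqref{eq:IC}. At $t=\lo$, where $u^*(\lo)=0$, it says that $p^*_\theta\ge\ip{a_\lo}{x^*_\theta}\ge0$. Thus $m^*$ is a menu, and it is feasible whenever $\Pi(m^*)\ge0$.

\medskip
\noindent\emph{Optimality.} Let $W_0:=-\alpha\int_\Theta\ip{a_\theta}{1}\,d\eta$. By \eqref{eq:UV} and $w'=\alpha q_\eta-(1-\alpha)q$, every feasible menu satisfies
\[
W(m)-W_0
=(1-\alpha)\int_\Theta\ip{a_\theta-c_\theta}{x_\theta}\,d\mu+\int_\Theta w'u\,d\theta
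=\int_\Theta\ip{J_\theta}{x_\theta}\,d\mu+\Delta(m).
\]
The menu $m^*$ maximizes both terms on the right. It maximizes the first by the sign rule. For the second, note that $w\in C^1(\Theta)$, $w(\lo)=1-2\alpha\ge0$, and $w(\hi)=0$. Hence $\Delta(m)\le0$ by Lemma \ref{le:shift}, while \eqref{eq:rent} gives
\[
\Delta(m^*)=\int_\Theta(wu^*)'\,d\theta=w(\hi)u^*(\hi)-w(\lo)u^*(\lo)=0.
\]

\subsubsection{The case where $\alpha>\frac12$}

Let $m$ be feasible. For $t\le\theta$, incentive compatibility and $a_t\le a_\theta$ give $U^m(t)\ge U_t(R_\theta,p_\theta)\ge U^m(\theta)$, so $U^m$ is non-increasing. By \eqref{eq:rho}, $\bar Q_\eta\ge\bar Q$, that is, $\eta$ dominates $\mu$ in the first order. Hence $\int_\Theta U^m\,d\eta\le\int_\Theta U^m\,d\mu$. Using also $(1-\alpha)\Pi(m)\le\alpha\Pi(m)$, and then \eqref{eq:UV}, we obtain
\begin{equation}\label{eq:pool}
W(m)\le\alpha\Big[\int_\Theta U^m\,d\mu+\Pi(m)\Big]
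=-\alpha\Big[K+\int_\Theta\ip{a_\theta-c_\theta}{r_\theta}\,d\mu\Big]\le-\alpha K.
\end{equation}

The pooling menu $(0,p)_{\theta\in\Theta}$ is incentive compatible, and it has $\Pi=p-K$ and $W=-\alpha K-(2\alpha-1)(p-K)$. For $p=K$ it is feasible, because $K\le\ip{a_\lo}{1}\le\ip{a_\theta}{1}$, and it attains the bound in \eqref{eq:pool}. A smaller premium is infeasible, and a larger one gives strictly lower welfare. \qed

\section{Welfare Support of Pareto Optima}\label{app:support}

\citet{AG} prove two partial converses to Theorem \ref{th:suff} under Dual Utility. Their Theorem C.3 is a direct application of the Hahn--Banach theorem, and we do not revisit it. Their Theorem C.2 follows from the classical nearest-point proof of separation in Hilbert space, which also yields bounded weights.

\begin{proposition}
Under Dual Utility, suppose that $\cK:=\{(U^m,\Pi(m)):m\in\feas\}$ is closed in $L^k(\mu)\times\R$ for some $k\in(1,\infty)$. Let $m^*$ be any incentive efficient menu, and let $\varepsilon>0$. Then there are a bounded measurable function $\phi\ge0$ and a number $\beta\ge0$ such that
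\[
\int_\Theta\phi\,U^m\,d\mu+\beta\,\Pi(m)
<\int_\Theta\phi\,U^{m^*}d\mu+\beta\big(\Pi(m^*)+\varepsilon\big),
\qquad\forall\,m\in\feas.
\]
\end{proposition}

\begin{proof}
The set $\cK$ is convex, since utilities are affine in the contract. Feasible menus satisfy $-\bar L\le U^m\le0\le\Pi(m)\le\bar L$. Convergence in $L^k$ and in $L^2$ agree for uniformly bounded functions, so $\cK$ is closed and bounded in the Hilbert space $H=L^2(\mu)\times\R$.

Let $z:=(U^{m^*},\Pi(m^*)+\varepsilon)$. The continuous convex function $y\mapsto\|(z-y)^+\|_H^2$ attains its minimum on $\cK$ at some $\hat y$. Its gradient there is $-2\psi$, where $\psi=(\phi,\beta):=(z-\hat y)^+$. The pair $\psi$ is bounded and nonnegative. It is nonzero, since $\hat y\ge z$ would contradict the efficiency of $m^*$. The first-order condition now gives, for every $y\in\cK$,
\[
(\psi,y)_H\le(\psi,\hat y)_H=(\psi,z)_H-\|\psi\|_H^2<(\psi,z)_H.\qedhere
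\]
\end{proof}

\end{document}
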